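# Repeated or evenly spaced? Kullback–Leibler points under the Gaussian and exponential kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler points minimize the divergence between their kernel density estimator and a target density $f$. They were proposed as a remedy for the repeated samples of Markov chain Monte Carlo. This paper asks whether the exact minimizers are themselves distinct, and shows that the answer depends on the kernel. We consider untruncated kernels with a small bandwidth $h$, and targets $f=e^{-V}$ on $\mathbb R^d$ for which $V$ has a bounded Hessian and a linearly growing radial derivative. For the Gaussian kernel and $d=1$, the $n$ points occupy only $O(h^{-2}\log n)$ locations, so almost all of them are repeats at the usual bandwidth $h\asymp n^{-1/(d+4)}$. At that bandwidth, Gaussian-kernel points are asymptotically more clustered, and leave larger gaps, than an independent sample. This holds for all such targets when $d\le3$, and for some arbitrarily small perturbations of the normal distribution in every dimension. For the exponential kernel and $d=1$, the points are distinct whenever $h\sqrt{\log n}$ is small. If also $nh\to\infty$, their spacing at $x$ is asymptotic to $1/(nf(x))$, uniformly on bounded intervals.

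**Keywords** Deterministic sampling · Kernel density estimator · Representative points · Space-filling design · Zeros of entire functions

**Mathematics Subject Classification** 62K99, 62G07, 32A60

## 1 Introduction

When a computer model is deterministic and expensive, a repeated input is a wasted run. Representative points of a distribution should therefore follow the distribution and also keep away from each other. Minimum energy designs (Joseph et al. 2015) and support points (Mak and Joseph 2018) pursue these aims through distances between points. Wang and Sun (2024), extending a criterion of Jourdan and Franco (2010), instead minimize the Kullback–Leibler divergence between a kernel density estimator and the target. They call the minimizers *Kullback–Leibler (KL) points*.

The theory of Wang and Sun concerns convergence of the empirical distribution, which says little about spacing. For example, $\sqrt n$ quantiles, each repeated $\sqrt n$ times, also converge to the target. Their criterion stays finite when two points coincide, so it does not obviously prevent repeats. They also report, without an explanation, that the kernel proportional to $e^{-|t|}$ worked much better in their experiments than the Gaussian kernel. This raises two questions. Are KL points distinct and well spaced? Does the answer depend on which of these kernels is used?

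Two lines of earlier work bear on these questions. The first studies particle approximations. Huix et al. (2024) analyze the same criterion with a Gaussian kernel, and bound its minimum by $O(n^{-1}\log n)$ when the target is a mixture of that kernel. Their bound concerns the value of the criterion and not the spacing of the points. Li et al. (2023) observe numerically that related samplers collapse under wide Gaussian kernels.

The second line counts the atoms of optimal distributions with free weights. Smith (1971) proved that the optimal input of a Gaussian channel with amplitude at most $A$ has finitely many atoms. Dytso et al. (2020) obtained the bound $O(A^2)$ by counting zeros of an entire function. The order is now known to be $A^{4/3}$; see Fan et al. (2026) and the concurrent work cited there. Zero counting is also used by Polyanskiy and Wu (2020) for maximum likelihood mixtures, and by Logarajah et al. (2026) for weighted maximum mean discrepancy. We borrow this idea. For KL points, the weights are equal and their number is prescribed, so a shortage of zeros forces points to coincide.

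In this paper, we show that the two kernels behave in opposite ways. For the targets of Sect. 2, with $d=1$ and the recommended bandwidth order $h\asymp n^{-1/5}$, the results are as follows.

| Kernel | Number of distinct points | Spacing on bounded intervals |
|---|---|---|
| Gaussian | between $cn^{1/5}$ and $Cn^{2/5}\log n$ | zero for all but $o(n)$ neighboring pairs |
| Exponential | $n$, for all large $n$ | $(1+o(1))/(nf(x))$ |

For the Gaussian kernel, we also prove packing bounds in every dimension, where the relevant zero sets need not be finite. For the exponential kernel, we reduce the optimality conditions to a recursion between neighboring gaps and show that it contracts. To our knowledge, these are the first theorems on the multiplicity or separation of KL points.

Section 2 gives the assumptions and the optimality conditions. Sections 3 and 4 treat the Gaussian and exponential kernels, respectively, and Sect. 5 discusses the scope of the results. The proofs are collected in the Appendix.

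## 2 Kullback–Leibler points

Let $f=e^{-V}$ be a probability density on $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. We assume the following:

(A1) $V$ is twice continuously differentiable and its Hessian is bounded;

(A2) $x\cdot\nabla V(x)\ge a|x|^2-b$ for all $x$, where $a>0$ and $b\geq0$ are constants.

Normal distributions and finite normal mixtures with a common covariance matrix satisfy both conditions. Wang and Sun truncate the target and the kernel to a compact set, whereas we use them untruncated. Our kernels are the standard Gaussian density $\phi$ on $\mathbb R^d$ and the exponential kernel $\frac12e^{-|t|}$ on $\mathbb R$.

Throughout, $n\ge2$, $0<h\le1$ and $K_h(t)=h^{-d}K(t/h)$. The letters $c$ and $C$ denote positive constants that depend only on $f$ and $d$.

**Definition 1** (Wang and Sun 2024). KL points $\xi_1,\dots,\xi_n$ of $f$ are any minimizer over $(x_1,\dots,x_n)\in(\mathbb R^d)^n$ of

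$$D(f_n\|f)=\int f_n\log\frac{f_n}{f},\qquad f_n(x)=\frac1n\sum_{i=1}^nK_h(x-x_i).$$

From now on, $f_n$ is the estimator on the KL points unless stated otherwise. All results hold for every choice of minimizer. We write $N$ for the number of distinct KL points, and $M(\varepsilon)$ for the largest number of KL points with pairwise distances at least $\varepsilon$. Thus $M(\varepsilon)=N$ for all sufficiently small $\varepsilon$.

The optimality conditions are expressed through the potential $U=K_h*\log(f_n/f)$.

**Proposition 1** *Suppose that $f$ satisfies (A1)–(A2). For either kernel, KL points exist and have the following properties:*

(a) *$|\xi_i|\le R$ for all $i$, where $R=C\sqrt{\log n}\ge1$;*

(b) *$\nabla U(\xi_i)=0$ for all $i$;*

(c) *for the exponential kernel, $U''(\xi_i)\ge0$ whenever $\xi_i$ is repeated.*

The proofs of Theorems 1–4 use no other consequence of optimality, and (b) and (c) require only local minimality. These theorems therefore also hold for every local minimizer that satisfies (a).

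## 3 Clustering under the Gaussian kernel

A ball of fixed radius can hold of order $\varepsilon^{-d}$ points at mutual distances at least $\varepsilon$. Our first theorem bounds $M(\varepsilon)$ by a multiple of $\varepsilon^{1-d}$, the order for a hypersurface.

**Theorem 1** *Suppose that $f$ satisfies (A1)–(A2) and the kernel is Gaussian. There is an $h_0>0$, depending only on $f$ and $d$, such that for $h\le h_0$ and $0<\varepsilon\le1$,*

$$M(\varepsilon)\le C(\log n)^{(d+1)/2}\,h^{-2}\,\varepsilon^{1-d}.$$

*In particular, $N\le Ch^{-2}\log n$ when $d=1$.*

For some targets, $h^{-2}$ can be replaced by $h^{-1}$. Fix an integer $k\ge2$ and a number $\tau\ne0$, and let

$$V(x)=\frac{|x|^2}{2}+\tau\sum_{j=1}^d\sum_{l=1}^\infty2^{-(k+1)l}\cos(2^lx_j)+\text{const}.\tag{1}$$

This potential satisfies (A1)–(A2). The perturbation and its derivatives up to order $k$ are continuous and uniformly $O(|\tau|)$.

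**Theorem 2** *Suppose that $V$ is given by (1) and the kernel is Gaussian. For $1/n\le h\le1$ and $0<\varepsilon\le1$,*

$$M(\varepsilon)\le C(\log n)^{3+d/2}\,h^{-1}\,\varepsilon^{1-d}.$$

The next result shows that, for $d=1$, the power of $h$ in Theorem 2 is optimal and the factor $\log n$ in Theorem 1 cannot be removed.

**Proposition 2** *Let $d=1$ and let the kernel be Gaussian.*

(a) *If $f$ satisfies (A1)–(A2) and $h\ge1/n$, then $N\ge c/h$.*

(b) *If $f$ is standard normal and $h<1$, then $N\ge\dfrac{\sqrt{1-h^2}}{9h}\log(nh^4)$.*

We can now compare KL points with Monte Carlo points at the natural spacing $n^{-1/d}$.

**Corollary 1** *Let the kernel be Gaussian and $h\asymp n^{-1/(d+4)}$. Suppose either that $d\le3$ and $f$ satisfies (A1)–(A2), or that $d$ is arbitrary and $V$ is given by (1). If $Y\sim f$, then for every $t>0$, as $n\to\infty$,*

$$\frac1n\#\Big\{i:\min_{l\ne i}|\xi_i-\xi_l|\ge tn^{-1/d}\Big\}\to0,\qquad P\Big(\min_i|Y-\xi_i|\le tn^{-1/d}\Big)\to0.$$

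For an independent sample from $f$, the expectations of these two quantities tend to $\pi_t$ and $1-\pi_t$. Here $\pi_t=\int f\exp(-v_dt^df)\in(0,1)$, and $v_d$ is the volume of the unit ball. In the setting of Corollary 1, KL points are thus both closer to each other and farther from a typical input than independent points.

## 4 Even spacing under the exponential kernel

We now take $d=1$ and the kernel preferred by Wang and Sun. The first result is non-asymptotic.

**Theorem 3** *Suppose that $d=1$, $f$ satisfies (A1)–(A2) and $K(t)=\frac12e^{-|t|}$. There is a $c_0>0$, depending only on $f$, such that the $n$ KL points are distinct whenever $h\sqrt{\log n}\le c_0$.*

When $nh\to\infty$, each kernel in the bulk of the distribution overlaps with a growing number of others. The criterion nevertheless determines each individual gap to first order.

**Theorem 4** *Under the assumptions of Theorem 3, let $n\to\infty$ with $h\sqrt{\log n}\le c_0$ and $nh\to\infty$. Order the KL points as $\xi_1<\dots<\xi_n$. Then $\xi_1\to-\infty$, $\xi_n\to\infty$, and for every $S>0$,*

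$$\sup_{|x|\le S}\left|\frac{f_n(x)}{f(x)}-1\right|\to0,\qquad\max_{i:\,|\xi_i|\le S}\big|nf(\xi_i)(\xi_{i+1}-\xi_i)-1\big|\to0.$$

The KL points therefore have the same local spacing as the $n$ equally spaced quantiles of $f$. Theorems 3 and 4 apply in particular to the target (1) with $d=1$. For that target and $h\asymp n^{-1/5}$, changing the kernel from exponential to Gaussian reduces the number of distinct points from $n$ to $n^{1/5+o(1)}$.

## 5 Conclusion

Minimizing the Kullback–Leibler divergence does not by itself give a space-filling design. In one dimension, under (A1)–(A2) and at the recommended bandwidth, the Gaussian kernel produces almost only repeated points, while the exponential kernel produces quantile spacing. This gives theoretical support to the empirical choice of kernel made by Wang and Sun. Our results concern minimizers of the criterion. They do not cover their greedy algorithm, which selects from a candidate set and excludes repeats by construction.

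Three questions remain open. First, for the one-dimensional normal target and the Gaussian kernel, our bounds leave the power of $1/h$ in $N$ between 1 and 2. Second, for $d\ge2$ we prove clustering but not exact coincidence. Third, the proofs of Theorems 3 and 4 use the order of the line, and it would be valuable to know whether $e^{-|t|}$ gives well separated points in higher dimensions.

## Appendix A: Proofs

Conditions (A1)–(A2) imply

$$|\nabla V(x)|\le C(1+|x|),\qquad c|x|^2-C\le V(x)\le C(1+|x|^2).\tag{2}$$

Write $H(g)=-\int g\log g$. We use the standard bounds for the entropy of a mixture,

$$0\le H\Big(\sum_lw_lg_l\Big)-\sum_lw_lH(g_l)\le-\sum_lw_l\log w_l.\tag{3}$$

***Proof of Proposition 1*** Let $V_h=K_h*V$. It obeys the same two-sided bound as $V$ in (2), uniformly in $h\le1$. For any configuration,

$$D(f_n\|f)=-H(f_n)+\frac1n\sum_iV_h(x_i).$$

This is continuous in the points by dominated convergence. It is coercive because $H(f_n)\le H(K_h)+\log n$. Hence a minimizer exists.

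Regard $f_n$ as a mixture of the $i$-th kernel, with weight $1/n$, and the remaining kernels. By (3), moving $\xi_i$ to the origin changes $H(f_n)$ by at most $(1+\log n)/n$. Minimality gives $V_h(\xi_i)\le V_h(0)+1+\log n$, which proves (a).

Let another configuration $x_1,\dots,x_n$ have the estimator $f_n+\delta$. Since $\log s\le s-1$ and $\int\delta=0$,

$$0\le D(f_n+\delta\|f)-D(f_n\|f)\le\frac1n\sum_i\{U(x_i)-U(\xi_i)\}+\int\frac{\delta^2}{f_n}.\tag{4}$$

The function $\log(f_n/f)$ is locally Lipschitz, with a gradient of at most linear growth. For both kernels, it follows that $U\in C^2$ and $\nabla U=K_h*\nabla\log(f_n/f)$. If only $\xi_i$ is moved, by a vector $v$, the last term of (4) is $O(|v|^2)$ because $f_n\ge n^{-1}K_h(\cdot-\xi_i)$. This proves (b).

For (c), move two copies of $\xi_i$ to $\xi_i\pm v$, with $v>0$. For the exponential kernel, $\delta(x)/K_h(x-\xi_i)$ is uniformly $O(v^2)$ when $|x-\xi_i|\ge v$, and $O(v)$ otherwise. The last term of (4) is then $O(v^3)$. Thus $0\le n^{-1}U''(\xi_i)v^2+o(v^2)$. □

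### A.1 The Gaussian kernel

We need two classical facts. By Jensen's formula, an entire function $g$ on $\mathbb C$ with $g(\zeta_0)\neq0$ has at most

$$\log_2\Big(\max_{|\zeta-\zeta_0|=2\rho}|g(\zeta)|\big/|g(\zeta_0)|\Big)\tag{5}$$

zeros in $|\zeta-\zeta_0|\le\rho$, counted with multiplicity.

Next, let $G\not\equiv0$ be entire on $\mathbb C^d$. Then $\sigma=(2\pi)^{-1}\Delta\log|G|$ is a positive measure. Lelong's inequality states that a ball of radius $\rho$ centered at a zero of $G$ has $\sigma$-measure at least $\pi^{d-1}\rho^{2d-2}/(d-1)!$ (see Lelong and Gruman 1986).

**Lemma 1** *Let $G$ be entire on $\mathbb C^d$, let $x^0\in\mathbb R^d$ and $0<\varepsilon\le\rho$, and put*

$$\Omega=\{z:\ |\operatorname{Re}z_j-x^0_j|<2\rho,\ |\operatorname{Im}z_j|<\varepsilon,\ j=1,\dots,d\}.$$

*Suppose that the restriction of $G$ to each complex line parallel to a coordinate axis has at most $Z$ zeros in $\Omega$, counted with multiplicity. Then any set of zeros of $G$ in $x^0+[-\rho,\rho]^d$ with pairwise distances at least $\varepsilon$ has at most $CZ(\rho/\varepsilon)^{d-1}$ elements.*

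***Proof*** Write $\Delta=\sum_j\Delta_{z_j}$. In one variable, $(2\pi)^{-1}\Delta\log|g|$ is the counting measure of the zeros of $g$. Apply Fubini's theorem to smooth test functions supported in $\Omega$ with values in $[0,1]$. This gives $\sigma(\Omega)\le dZ(8\rho\varepsilon)^{d-1}$. The open balls of radius $\varepsilon/2$ around the given zeros are disjoint and lie in $\Omega$. Each has $\sigma$-measure at least $c\varepsilon^{2d-2}$, and the result follows. □

For the Gaussian kernel, $\nabla\log f_n(t)=h^{-2}(m(t)-t)$, where

$$m(t)=\frac{\sum_i\xi_i\phi_h(t-\xi_i)}{\sum_i\phi_h(t-\xi_i)},\qquad|m(t)|\le R\quad(t\in\mathbb R^d).$$

Extend $\phi_h$ analytically to $\mathbb C^d$, so that $|\phi_h(z)|=\phi_h(\operatorname{Re}z)\exp(|\operatorname{Im}z|^2/2h^2)$. Define

$$G(z)=\int_{\mathbb R^d}\phi_h(z-t)\Big\{\gamma(t)+\sum_j\partial_jV(t)\Big\}dt,\qquad\gamma(t)=h^{-2}\sum_j(m_j(t)-t_j).$$

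The function $G$ is entire and equals $\sum_j\partial_jU$ on $\mathbb R^d$. It therefore vanishes at every KL point. From $\int t\,\phi_h(z-t)dt=z$ and (2), there is a constant $C_1$ such that

$$\Big|h^2G(z)+\sum_jz_j\Big|\le C_1\big(R+h^2|\operatorname{Re}z|\big)\exp\Big(\frac{|\operatorname{Im}z|^2}{2h^2}\Big).\tag{6}$$

If $h<\varepsilon\le1$, a volume comparison gives $M(\varepsilon)\le C(R/\varepsilon)^d\le CR^dh^{-1}\varepsilon^{1-d}$, which suffices for both theorems. We may thus assume that $\varepsilon\le h$. In applying Lemma 1, we treat lines parallel to the first axis; the other axes are treated identically.

***Proof of Theorem 1*** Take $x^0=0$ and $\rho=R$ in Lemma 1, and fix $z_2,\dots,z_d$ as in the definition of $\Omega$. Put

$$A=3d+1+2C_1e^{d/2},\qquad h_0=(A+2d)^{-1/2}.$$

At $z_1=AR$ we have $|\sum_jz_j|\ge(A-3d)R$, while the right side of (6) is at most $2C_1e^{d/2}R$. Hence $|h^2G(z)|\ge R\geq1$ there.

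On the circle $|z_1-AR|=2(A+3)R$, (6) gives $|h^2G|\le\exp(CR^2/h^2)$. The concentric disc of half the radius contains the slice of $\Omega$. By (5), Lemma 1 applies with $Z=CR^2/h^2$, and gives $M(\varepsilon)\le CR^{d+1}h^{-2}\varepsilon^{1-d}$. □

For Theorem 2, we apply (5) on much smaller discs, centered off the real axis. At such a center, $G$ is a Gaussian-windowed Fourier transform of $\gamma+\sum_j\partial_jV$. The analytic function $\gamma$ cannot cancel the high frequencies of $V$. This is the idea behind the Fourier–Bros–Iagolnitzer test for analyticity (Sjöstrand 1982).

***Proof of Theorem 2*** Since $M(\varepsilon)\le n$, we may assume that $n$ is large. Put

$$\lambda=\sqrt{\log n},\qquad B=4\sqrt{2k+4},\qquad B'=\sqrt d\,B+2,\qquad A=2B'(2k+4).$$

Choose $\omega=2^{l_0}$ with $A\lambda^3\le h\omega<2A\lambda^3$. Then $l_0\ge1$ and $\omega\le n^2$. Set $y=h^2\omega$ and $E=\exp(h^2\omega^2/2)$. Note that $E$ grows faster than every power of $n$.

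Let $x^0$ be a KL point and take $\rho=h$ in Lemma 1. Fix $z_2,\dots,z_d$ as in the definition of $\Omega$, and let $z_1=x^0_1+\mathrm iy$. We claim that $|G(z)|\ge1$. Write $G=G_1+G_2$, where $G_2=\phi_h*\gamma$ and

$$G_1(z)=\sum_{j=1}^d\Big\{z_j-\tau\sum_{l\ge1}2^{-kl}e^{-h^24^l/2}\sin(2^lz_j)\Big\}.$$

*Step 1: a lower bound for $G_1$.* We use $\sinh|\operatorname{Im}\zeta|\le|\sin\zeta|\le e^{|\operatorname{Im}\zeta|}$. The term $(j,l)=(1,l_0)$ has modulus at least $|\tau|n^{-2k}E/4$. For $j=1$ and $l\ne l_0$, we have $|2^l-\omega|\ge\omega/2$, so the modulus is at most

$$|\tau|2^{-kl}Ee^{-h^2(2^l-\omega)^2/2}\le|\tau|2^{-kl}E^{3/4}.$$

The sine terms with $j\ge2$ contribute $O(1)$, and the linear terms contribute $O(\lambda^3)$. Hence $|G_1(z)|\ge|\tau|n^{-2k}E/8$.

*Step 2: analytic continuation of $\gamma$.* Let $Q=x^0+[-Bh\lambda,Bh\lambda]^d$ and $w=h/(B'\lambda)$. For $t\in Q$ and $0\le v\le w$, write $t^v=(t_1+\mathrm iv,t_2,\dots,t_d)$. Then

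$$\phi_h(t^v-\xi_i)=e^{v^2/2h^2}\,\phi_h(t-\xi_i)\,e^{-\mathrm iv(t_1-\xi_{i1})/h^2}.$$

Call $\xi_i$ near if $|t-\xi_i|\le B'h\lambda$. The point $x^0$ is near, and near points have phases in $[-1,1]$. Since $B'^2-dB^2\geq4$, every other point satisfies $\phi_h(t-\xi_i)\le n^{-2}\phi_h(t-x^0)$.

Let $\Sigma$ be the sum of $|\phi_h(t^v-\xi_i)|$ over the near points. The denominator of $m(t^v)$ has real part at least $(\cos1-1/n)\Sigma\ge\Sigma/2$. Each coordinate of its numerator has modulus at most $2R\Sigma$. Thus $\gamma$ is analytic near these points $t^v$, and $|\gamma(t^v)|\le C\lambda h^{-2}\le n^3$.

*Step 3: an upper bound for $G_2$.* For real $t\notin Q$, we have $|\operatorname{Re}z-t|\ge Bh\lambda/2$ and $|\gamma(t)|\le Ch^{-2}(R+|t|)$. By a Gaussian tail bound, this region contributes at most $Cn^{3-B^2/16}E$.

In the integral over $Q$, replace the $t_1$-segment by the other three sides of the rectangle of height $w$ above it. On these sides,

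$$|\phi_h(z-t^v)|\le e^{d/2}e^{(y-v)^2/2h^2}\phi_h(\operatorname{Re}z-t).$$

The vertical sides contribute at most $Cn^{3-B^2/2}E$. On the top side, $(y-w)^2\le y^2-yw$, so the contribution is at most

$$Cn^3Ee^{-\omega w/2}\le Cn^{3-A/(2B')}E.$$

By the choice of $A$ and $B$, we obtain $|G_2(z)|\le Cn^{-2k-1}E$. Together with Step 1, this proves the claim.

*Step 4: counting.* On the circle of radius $4y$ around $z_1$, (6) gives $|G|\le\exp(C\lambda^6)$. The disc of radius $2y$ contains the slice of $\Omega$, because $y\ge3h$. By (5) and Lemma 1, the cube $x^0+[-h,h]^d$ contains at most $C\lambda^6(h/\varepsilon)^{d-1}$ KL points with pairwise distances at least $\varepsilon$. The cubes centered at a maximal $h$-separated subset of the KL points cover all the KL points, and there are at most $C(R/h)^d$ of them. Multiplying the two bounds completes the proof. □

***Proof of Proposition 2*** (a) The estimator on the points $x_i=i/n$ is at most $1+\phi_h(0)/n\le2$, so its divergence from $f$ is at most $C$. For the KL points, (3) therefore gives

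$$C\ge D(f_n\|f)\ge\min V-\log\big(h\sqrt{2\pi e}\big)-\log N.$$

(b) We follow the trigonometric moment method of Ma et al. (2024). Let $s=\sqrt{1-h^2}$, so that $f=\phi_s*\phi_h$. For $n$ independent points from $\phi_s$, Gaussian integration shows that the expected $\chi^2$-divergence of the estimator from $f$ is $s^2/(nh^2)$. Since $D\le\chi^2$, Pinsker's inequality shows that the KL points satisfy $\|f_n-f\|_1^2\le2s^2/(nh^2)$.

Put $\vartheta=\sqrt{\pi/(shN)}$ and $t=hN/s$. Choose $P(x)=\sum_{l=0}^Nc_le^{\mathrm il\vartheta x}$, with $\sum|c_l|^2=1$, vanishing at all the KL points. Integrating over one period gives

$$\int|P|^2\phi_s\ge\frac{2\pi}{\vartheta}\phi_s\Big(\frac\pi\vartheta\Big)=\sqrt{2t}\,e^{-\pi t/2}.$$

At frequency $\omega$, the characteristic functions of $\phi_s$ and of the empirical distribution differ by at most $e^{h^2\omega^2/2}\|f_n-f\|_1$. Expanding $|P|^2$ thus gives

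$$\int|P|^2\phi_s\le(N+1)e^{\pi t/2}\|f_n-f\|_1.$$

Combining the three inequalities with $N+1\le2N$ yields $nh^4\le4te^{2\pi t}\le e^{9t}$. □

***Proof of Corollary 1*** Let $\varepsilon=tn^{-1/d}$. We have $2/(d+4)<1/d$ for $d\le3$, and $1/(d+4)<1/d$ for all $d$. Theorem 1 or 2 therefore gives $M(\varepsilon)=o(n)$. The count in the first assertion is at most $M(\varepsilon)$. The $\varepsilon$-neighborhood of the KL points is covered by $M(\varepsilon)$ balls of radius $2\varepsilon$. Since $f$ is bounded, its probability is at most $CM(\varepsilon)\varepsilon^d=o(1)$. □

### A.2 The exponential kernel

Let $K(t)=\frac12e^{-|t|}$, and measure distance in units of $h$. Let $y_1<\dots<y_N$ be the distinct values of $\xi_i/h$, with multiplicities $n_1,\dots,n_N$. We call $(y_j,y_{j+1})$ the $j$-th gap and denote its length by $\ell_j$. Define

$$u(y)=nhf_n(hy)=\sum_jn_jK(y-y_j),\qquad W(y)=V(hy),$$

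$$r=u'+W'u,\qquad q=r/u,\qquad p=K*q.$$

Then $p(y)=hU'(hy)$. By Proposition 1,

$$p(y_j)=0\ \text{ for all }j,\qquad p'(y_j)\ge0\ \text{ if }n_j\ge2.\tag{7}$$

The function $p$ plays the role of the monospline in the theory of optimal quadrature (Zhensykbaev 1981), although here it depends nonlinearly on the point masses.

Put $\eta=1/40$. By (A1) and Proposition 1(a), we can choose $c_0$ so that $h\sqrt{\log n}\le c_0$ implies

$$|W''|\le\eta\ \text{ on }\mathbb R,\qquad|W'|\le\eta\ \text{ on }[y_1,y_N].\tag{8}$$

Away from the $y_j$, we have $|u'|\le u$, $u''=u$ and $p''=p-q$. At $y_j$, the derivative $u'$ drops by $n_j$. Hence

$$r(y_j-)-r(y_j+)=n_j,\qquad\Big|\frac{r'}u-1\Big|\le|W'|+|W''|\le2\eta\ \text{ on each gap}.\tag{9}$$

In particular, $r$ is strictly increasing on each gap. Since $p$ vanishes at both ends of the $j$-th gap, integration by parts gives

$$p'(y_j)=\int_{y_j}^{y_{j+1}}q(y)\frac{\sinh(y_{j+1}-y)}{\sinh\ell_j}dy,\qquad p'(y_{j+1})=-\int_{y_j}^{y_{j+1}}q(y)\frac{\sinh(y-y_j)}{\sinh\ell_j}dy.\tag{10}$$

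For $y>y_N$ we have $q=-1+W'$. The identity $p(y)+p'(y)=\int_0^\infty e^{-t}q(y+t)dt$ and (8) give $p'(y_N)\le-1+2\eta$. Arguing symmetrically at $y_1$, we obtain

$$p'(y_N)<0,\quad r(y_N+)<0,\qquad p'(y_1)<0,\quad r(y_1-)>0.\tag{11}$$

It follows from (9)–(11) that, for every $j$,

$$r(y_j+)\ge0\ \text{ or }\ r(y_j-)\le0\quad\Longrightarrow\quad p'(y_j)>0.\tag{12}$$

Indeed, $r(y_j+)\ge0$ forces $j<N$ and $q>0$ on the $j$-th gap. The other case is symmetric.

The next lemma carries information from one end of a gap to the other.

**Lemma 2** *Assume (8). If $j<N$, $r(y_j+)<0$ and $p'(y_j)\ge0$, then*

$$p'(y_{j+1})<0\qquad\text{and}\qquad r(y_{j+1}-)\ge-r(y_j+).$$

***Proof*** By the first formula in (10), $r$ changes sign from negative to positive at some point $y_*$ of the gap. The ratio $g(y)=\sinh(y-y_j)/\sinh(y_{j+1}-y)$ is strictly increasing, so $q(y)\{g(y)-g(y_*)\}>0$ for $y\ne y_*$. Multiply by $\sinh(y_{j+1}-y)/\sinh\ell_j$ and integrate. This gives $-p'(y_{j+1})>g(y_*)p'(y_j)\ge0$, which is the first assertion.

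On the gap, $u$ is a combination of $e^y$ and $e^{-y}$ with positive coefficients. Hence $u^2-u'^2=\kappa^2$ for a constant $\kappa>0$. Put $\varrho=\sqrt{\kappa^2+r^2}$ and $\psi=\operatorname{arsinh}(r/\kappa)$. Then $|\varrho-u|\le|r-u'|\le\eta u$, and

$$q=\frac\varrho u\tanh\psi,\qquad\mu_-:=\frac{1-2\eta}{1+\eta}\le\psi'=\frac{r'}\varrho\le\frac{1+2\eta}{1-\eta}=:\mu_+.$$

Note that $\mu=\mu_+/\mu_-<1.17$. Let $\alpha=y_*-y_j$, $\beta=y_{j+1}-y_*$ and

$$J=\sinh\beta\int_0^\beta\tanh(\mu_+t)\,dt>0.$$

Suppose that $r(y_{j+1}-)<-r(y_j+)$. Then $\mu_-\beta<\mu_+\alpha$, that is, $\alpha>\beta/\mu$. Split the integral of $q(y)\sinh(y_{j+1}-y)$ over the gap at $y_*$. By convexity, $\sinh(\beta-t)\le(1-t/\beta)\sinh\beta$ for $0\le t\le\beta$. The positive part is therefore at most

$$(1+\eta)\sinh\beta\int_0^\beta\tanh(\mu_+t)\Big(1-\frac t\beta\Big)dt\le\frac{1+\eta}2J<0.52\,J.$$

Here we used Chebyshev's integral inequality for an increasing and a decreasing function. By the concavity of $\tanh$ on $[0,\infty)$, the negative part has modulus at least

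$$(1-\eta)\sinh\beta\int_0^{\beta/\mu}\tanh(\mu_-t)\,dt=\frac{1-\eta}{\mu}\sinh\beta\int_0^\beta\tanh\Big(\frac{\mu_+t}{\mu^2}\Big)dt\ge\frac{1-\eta}{\mu^3}J>0.6\,J.$$

Thus $p'(y_j)<0$ by (10), contrary to the hypothesis. □

***Proof of Theorem 3*** Suppose that $r(y_j+)\le-1$ for some $j$. If $n_j\ge2$, then $p'(y_j)\ge0$ by (7). If $n_j=1$, then $r(y_j-)\le0$, and $p'(y_j)>0$ by (12). In both cases, $j<N$ by (11).

Lemma 2 now gives $p'(y_{j+1})<0$ and $r(y_{j+1}-)\ge1$. By (7), the first inequality forces $n_{j+1}=1$. The second then gives $r(y_{j+1}+)\ge0$, so $p'(y_{j+1})>0$ by (12). This is a contradiction.

Hence $r(y_j+)>-1$ for all $j$. Reflecting the line gives $r(y_j-)<1$ for all $j$. By (9), $n_j<2$. □

***Proof of Theorem 4*** The preceding proof shows that $N=n$ and that we can write

$$r(y_j-)=\tfrac12-e_j,\qquad r(y_j+)=-\tfrac12-e_j,\qquad|e_j|<\tfrac12.\tag{13}$$

Thus $|r|<1$ on all gaps. Since $r(y_n+)=u(y_n)\{W'(y_n)-1\}$, we have $u(y_n+t)\le e^{-t}/(1-\eta)$ for $t\ge0$. The same bound holds to the left of $y_1$. Together with (8), this gives

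$$|r|\le2\ \text{ on }\mathbb R,\qquad u\le2\ \text{ outside }(y_1,y_n).\tag{14}$$

*Step 1: convergence of $f_n$.* Define $T=u(1+p')-u'p$. It is continuous, because $p$ vanishes wherever $u'$ jumps, and it decays exponentially at infinity. Away from the $y_j$,

$$T'=u'(1+p')+u(p-q)-up-u'p'=-W'u.$$

Put $\Theta(x)=T(x/h)/(nh)$. Since $|p|$ and $|p'|$ are both at most $K*|q|$,

$$\Theta'=-V'f_n,\qquad|\Theta(x)-f_n(x)|\le2f_n(x)\,(K*|q|)(x/h).\tag{15}$$

The bound $|q|\le1+|W'|$ gives $(K*|q|)(x/h)\le C(1+|x|)$. By (A2) and integration by parts,

$$a\int x^2f_n-b\le\int xV'f_n=\int\Theta\le C\int(1+|x|)f_n.$$

Consequently $\int x^2f_n\le C$, and $|\Theta|\le\int|V'|f_n\le C$.

Fix $S$, and let constants now depend on $S$ as well. For $|x|\le S$ and $y=x/h$, the bounds (14) and $|u'|\le u$ give

$$|q(y+t)|\le\min\Big\{C(1+|t|),\ \frac{2e^{|t|}}{u(y)}\Big\}.$$

Bounding the minimum by the geometric mean yields $(K*|q|)(y)\le Cu(y)^{-1/2}$. By (15),

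$$|\Theta-f_n|\le C\sqrt{f_n/(nh)}\quad\text{on }[-S,S].$$

Since $\Theta$ is uniformly bounded, so is $f_n$ on this interval, and $\Theta-f_n\to0$ uniformly there. Moreover,

$$(\Theta/f)'=V'(\Theta-f_n)/f.$$

Thus $f_n/f-c_n\to0$ uniformly on every bounded interval, where $c_n=\Theta(0)/f(0)$. The probability densities $f_n$ are tight by the second moment bound. Integrating over large intervals therefore shows that $c_n\to1$.

*Step 2: the gaps are short.* By Step 1, $u\ge cnh\to\infty$ for $|y|\le(S+2)/h$. By (14), this interval eventually lies inside $(y_1,y_n)$. As $S$ is arbitrary, $\xi_1\to-\infty$ and $\xi_n\to\infty$.

By (9) and (13), the integral of $u$ over any gap is at most $2/(1-2\eta)$. Every gap that meets $|y|\le(S+1)/h$ therefore has length $O(1/(nh))$.

*Step 3: a contracting recursion.* All $o(1)$ terms below are uniform over the indices with $|y_j|\le(S+1)/h$. Put $u_j=u(y_j)$ and

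$$\Lambda_j=r(y_{j+1}-)-r(y_j+)=1+e_j-e_{j+1}.$$

The two gaps adjacent to $y_j$ have length $o(1)$, and $|W'|+|W''|=O(h)$ on them. Hence both $u$ and $r'$ equal $u_j(1+o(1))$ there. In particular,

$$u_j\ell_j=\Lambda_j+o(1),\qquad u_j\ell_{j-1}=\Lambda_{j-1}+o(1).\tag{16}$$

On each of these gaps, $r$ and the hyperbolic weights in (10) differ by $o(1)$ from the linear functions with the same end values. Evaluating $p'(y_j)$ from the right and from the left by (10), we obtain

$$\begin{aligned}-6u_j^2p'(y_j)&=\Lambda_j\big(\tfrac12+2e_j+e_{j+1}\big)+o(1),\\-6u_j^2p'(y_j)&=\Lambda_{j-1}\big(\tfrac12-2e_j-e_{j-1}\big)+o(1).\end{aligned}$$

Equating the right sides and expanding gives

$$5e_j=-\tfrac12(e_{j+1}+e_{j-1})+e_j(e_{j+1}-e_{j-1})+e_{j+1}^2-e_{j-1}^2+o(1).$$

Since every $|e_l|$ is less than $\frac12$, it follows that

$$|e_j|\le\tfrac12\max(|e_{j-1}|,|e_{j+1}|)+o(1).$$

Fix an integer $\nu\ge1$. If $|\xi_j|\le S+\frac12$, Step 2 shows that the $\nu$ neighbors of $\xi_j$ on each side lie in $[-S-1,S+1]$ for large $n$. Iterating the last inequality $\nu$ times gives $|e_j|\le2^{-\nu}+o(1)$. As $\nu$ is arbitrary, $e_j\to0$ uniformly for $|\xi_j|\le S+\frac12$.

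Finally, (16) gives

$$nf_n(\xi_j)(\xi_{j+1}-\xi_j)=u_j\ell_j\to1$$

uniformly for $|\xi_j|\le S$. By Step 1, $f_n(\xi_j)$ may be replaced by $f(\xi_j)$. □
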